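\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Constellation Ensembles and the Classification of\\ Pfaffian Gases with Analytic Pair Interactions}
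\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the pair potentials, real analytic away from collisions, for which a gas of a fixed number $M\geq 3$ of identical particles in a domain of $\R^d$ can be a Pfaffian point process. No regularity is required of the kernel. Locally, and up to one-body factors and complex-valued analytic substitutions, there are three families: the $\bt=1$ ensembles, the elliptic Bures ensembles, and the 2-fold constellation ensembles. Under the same hypotheses, we list the translation invariant examples on the line, determine which homogeneous constellation ensembles are Pfaffian, and show that in dimensions $d\geq2$ the Ginibre interaction is the only example which depends on distance alone.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose $M$ identical particles occupy a region of $\R^d$ in an external field, and each pair of particles, at locations $x$ and $y$, contributes $f(x,y)=e^{-\bt V(x,y)}$ to the Boltzmann factor. For a few special choices of $f$, every correlation function of the gas is a Pfaffian built from a single $2\times2$ matrix kernel. (Determinantal ensembles are a special case.) These are the ensembles which random matrix theory regards as exactly solvable. Given complex-valued functions $a$ and $b$ of position, there are three ways to produce one:
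\begin{enumerate}
\item \emph{The Orthogonal Ensembles}, in which $d=1$ and $f(x,y)=a(y)-a(x)$ for $x<y$. These include the $\bt=1$ log-gases on the line and the circle.
\item \emph{The Elliptic Bures Ensembles}, in which $f(x,y)=(a(y)-a(x))\sn(b(y)-b(x),k)$, where $\sn$ is Jacobi's elliptic function. Up to one-body factors, $k=0$ gives the $\bt=2$, Muttalib--Borodin and complex Ginibre ensembles, and $k=1$ gives the Bures ensemble.
\item \emph{The 2-fold Constellation Ensembles}, in which the particle at $x$ carries unit charges at the points $a(x)$ and $b(x)$ of the complex plane, and $f(x,y)$ is the product of the four differences between a charge of $y$ and a charge of $x$. These include the $\bt=4$ and quaternion Ginibre ensembles, and Shum's ensembles on two parallel lines or concentric circles.
\end{enumerate}

We prove that this list is complete for analytic interactions. If $V$ is real analytic off the diagonal, and the gas is Pfaffian for one external field and one $M\geq3$, then on some ball $f$ has one of these three forms, up to one-body factors (Theorem \ref{thm:main}). It is then Pfaffian for every $M$ when the particles are confined to a compact part of that ball. Constellations were introduced as a device for interpolating between values of $\bt$. The theorem shows that they make up one of only three solvable families.

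The theorem leads to explicit lists when the interaction has a symmetry. For analytic interactions and $M\geq 3$, we find all translation invariant Pfaffian gases on the line (Theorem \ref{thm:trans}), all Pfaffian homogeneous constellation ensembles (Corollary \ref{cor:const}), and all Pfaffian gases in higher dimensions whose interaction depends only on distance (Corollary \ref{cor:iso}).

The results are stated in \autoref{sec:results}. In \autoref{sec:three}, we show that, on a suitable infinite set of locations, an arbitrary kernel forces the density of three particles into one of two shapes. We find the pair products of each shape in \autoref{sec:block} and \autoref{sec:bures}. In \autoref{sec:proof}, we pass from the infinite set to an open set. Symmetric interactions are treated in \autoref{sec:inv}.

\subsection{Historical context}

The correlation functions of the $\bt=1,2,4$ ensembles were put in determinantal and Pfaffian form by Gaudin, Mehta and Dyson \cite{Dyson,Mehta}. Following Tracy and Widom \cite{TW}, Rains \cite{Rains} showed that both integrands in the de Bruijn identities \cite{dB} define Pfaffian processes. Other solvable pair interactions were found one at a time. Among them are the Ginibre ensembles \cite{Ginibre,Kanzieper}, the ensembles of Muttalib and Borodin \cite{Muttalib,Borodin}, and the Bures ensemble \cite{FK}.

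Shum \cite{Shum} solved a log-gas whose configuration is duplicated on a second line or circle. Wolff \cite{Wolff} allowed any number of lines with different charges, and expressed the partition functions as Hyperpfaffians, extending work of Luque and Thibon \cite{LT} and Sinclair \cite{Sinclair}. That paper leaves open whether the correlation functions have a comparable structure, and it is the starting point for ours.

\subsection{Obstructions to Pfaffian correlation functions}

Much less is known in the converse direction. Borodin and Rains \cite{BR} studied the variety of Pfaffian correlation data on a finite set, and located its first equation at five sites. Torquato, Scardicchio and Zachary \cite{TSZ} gave a determinantal process which requires three-body interactions. The closest result we know is due to Luo \cite{Luo}, who proves that log-gases of at least three particles over non-Archimedean local fields are not Pfaffian. Luo also allows arbitrary kernels, and uses several devices which appear below: random sampling, Schur complements, the vanishing of correlations beyond the particle number, and minimal Zariski closures. There the interaction is given in advance, whereas here it is the unknown.

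Two steps of our proof have classical models. The construction in \autoref{ssec:steiner} is a matrix version of Steiner's projective generation of a conic. The functional equation in \autoref{ssec:sn}, in its translation invariant form, is a case of Hirzebruch's equation from the theory of elliptic genera \cite{HBJ}.

\subsection{The setup}

Let $\Om\subset\R^d$ be open and connected. Write $\Om^{(2)}$ for the set of $(x,y)\in\Om^2$ with $x<y$ if $d=1$, and with $x\neq y$ if $d\geq2$. This set is connected. A \emph{pair factor} is a symmetric function $f(x,y)$, defined for $x\neq y$, which is positive and real analytic on $\Om^{(2)}$. Nothing is assumed about its behavior at the diagonal.

A \emph{weight} is a measurable $w:\Om\to[0,\infty)$, positive on some ball, for which
\[
\rho(x_1,\ldots,x_M)=\frac1{Z_M}\prod_{i<j}f(x_i,x_j)\prod_iw(x_i)
\]
can be normalized to a probability density on $\Om^M$. The correlation functions of this ensemble are
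\[
R_n(x_1,\ldots,x_n)=\frac{M!}{(M-n)!}\int\rho\,dx_{n+1}\cdots dx_M
\]
for $n\leq M$, and $R_n=0$ for $n>M$. A \emph{kernel} is any function $\K(x,y)\in\C^{2\times2}$ with $\K(y,x)=-\K(x,y)^T$. The ensemble is \emph{Pfaffian} if there is a kernel such that, for every $n\geq1$,
\[
R_n(x_1,\ldots,x_n)=\Pf[\K(x_i,x_j)]_{i,j=1}^n\quad\text{almost everywhere.}
\]

\section{Preliminary definitions}
\label{sec:prelim}

We often write arguments as subscripts, as in $f_{xy}$. We write $f\simeq g$ if $f_{xy}=\kappa_x\kappa_yg_{xy}$ for a nowhere zero function $\kappa$.

\subsection{Schur complements}

For a finite set $S$, let $\K_S=[\K(x,y)]_{x,y\in S}$. If $\Pf\K_O\neq0$, define
\[
\K^O(x,y)=\K(x,y)-\K(x,O)\K_O^{-1}\K(O,y).
\]
Then $\Pf\K^O_S=\Pf\K_{O\cup S}/\Pf\K_O$ for $S$ disjoint from $O$. A \emph{change of frame} replaces $\K(x,y)$ by $C_x\K(x,y)C_y^T$, and multiplies $\Pf\K_S$ by $\prod_{x\in S}\det C_x$. We put $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

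\subsection{Generic sequences}

Let $X$ be an infinite sequence of distinct points, ordered by index. To \emph{thin} $X$ is to replace it by an infinite subsequence. By Ramsey's theorem, if the increasing $n$-tuples are divided into finitely many classes, then after thinning they all belong to one class.

Given $\zeta:X\to\C^m$, we can thin $X$ so that the Zariski closure $Z$ of $\zeta(X)$ is minimal. We then call $\zeta:X\to Z$ \emph{generic}. Every infinite subsequence has dense image in $Z$, so $Z$ is irreducible. Treating one variable at a time, starting with the last, shows that the increasing $n$-tuples have dense image in $Z^n$. Hence rational identities on increasing tuples extend to $Z^n$. After thinning, any given nonzero rational function on $Z^n$ is regular and nonzero on all increasing tuples.

\subsection{The function sn}

For $k\in\C$, let $\sn(u,k)$ be the solution of $G'^2=(1-G^2)(1-k^2G^2)$ with $G(0)=0$ and $G'(0)=1$. It is odd and meromorphic on $\C$, with simple zeros. It equals $\sin u$ if $k=0$, and $\tanh u$ if $k^2=1$. Otherwise its zeros form a lattice, under which $\sn^2$ is periodic. Since $\sin(b_y-b_x)\simeq e^{2ib_y}-e^{2ib_x}$, the elliptic Bures factors with $k=0$ are locally the same as the factors $(a_y-a_x)(b_y-b_x)$.

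\section{De Bruijn densities}
\label{sec:db}

We use the following result \cite[Theorem 1.1 and Corollary 1.3]{Rains}.

\begin{thm}[Rains]\label{thm:rains}
On any measure space, a probability density of either form
\[
\det[\phi_j(x_i)]_{i,j=1}^M\,\Pf[\ep(x_i,x_j)]_{i,j=1}^M\qquad\text{or}\qquad\det[A_{x_1}\ \cdots\ A_{x_M}]
\]
defines a Pfaffian process. In the first, $M$ is even, $\ep$ is antisymmetric, and each $\phi_j(x)\ep(x,y)\phi_l(y)$ is integrable. In the second, $A_x$ is a $2M\times2$ matrix whose $2\times2$ minors are integrable.
\end{thm}

Rains also assumes that the matrix of these integrals is invertible. This is automatic here, since by de Bruijn's identities its Pfaffian is a nonzero multiple of the total mass.

We also need two evaluations of $2n\times2n$ Pfaffians:
\begin{equation}\label{eq:pf}
\Pf[\sgn(u_j-u_i)]=\prod_{i<j}\sgn(u_j-u_i),\qquad
\Pf[\sn(u_j-u_i,k)]=k^{n(n-1)}\prod_{i<j}\sn(u_j-u_i,k).
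\end{equation}
The first is elementary \cite{dB}. The second is due to Palmer and Tracy \cite{PT} (see also \cite{IL}), and holds for complex $k$ by analytic continuation.

\section{Statement of Results}
\label{sec:results}

Call a pair factor \emph{solvable} if its ensemble is Pfaffian for at least one $M\geq3$ and at least one weight. Recall that pair factors are positive and analytic off the diagonal by definition.

\begin{thm}[Classification]\label{thm:main}
A pair factor $f$ is solvable if and only if there are a ball $U\subset\Om$ and real analytic functions $\kappa,a,b:U\to\C$ such that one of the following holds on $U^{(2)}$:
\begin{align}
f_{xy}&=\kappa_x\kappa_y\,(a_y-a_x),\quad\text{with }d=1,\tag{O}\\
f_{xy}&=\kappa_x\kappa_y\,(a_y-a_x)\sn(b_y-b_x,k),\quad\text{with }k\in\C\text{ and the last factor finite},\tag{B}\\
f_{xy}&=\kappa_x\kappa_y\,(a_y-a_x)(a_y-b_x)(b_y-a_x)(b_y-b_x).\tag{C}
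\end{align}
In that case the ensemble is Pfaffian for every $M$ and every bounded weight with compact support in $U$.
\end{thm}

The normal form is local, but it determines $f$ on $\Om^{(2)}$ by analytic continuation. The theorem does not address hard cores, non-analytic potentials, or a random number of particles.

Let $s_\om(u)=\sinh(\om u)/\om$, with $s_0(u)=u$. Imaginary values of $\om$ give circular ensembles.

\begin{thm}[Translation Invariant Interactions]\label{thm:trans}
Let $d=1$. A pair factor of the form $f(x,y)=\ph(y-x)$, $x<y$, is solvable if and only if $\ph(u)$ is a constant multiple of
\[
s_\om(u),\qquad s_\om(u)s_\eta(u),\qquad s_\om(u)\sn(\eta u,k),\qquad\text{or}\qquad s_\om(u)^2\left(s_\om(u)^2+c\right)
\]
for some complex $\om,\eta,k,c$.
\end{thm}

The homogeneous constellation ensembles of \cite{Wolff} place positive charges $L_1,\ldots,L_K$ on lines of heights, or circles of radii, $y_1<\cdots<y_K$. At inverse temperature $\bt>0$, their pair factors on $\R$ and on $(0,2\pi)$ are
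\[
\ph(u)=\prod_{j,l=1}^K|u+i(y_j-y_l)|^{\bt L_jL_l}\qquad\text{and}\qquad\ph(u)=\prod_{j,l=1}^K|y_je^{iu}-y_l|^{\bt L_jL_l}.
\]

\begin{cor}[Pfaffian Constellations]\label{cor:const}
A linear or circular homogeneous ensemble of $M\geq3$ constellations, whose weight has finite moments of all orders, is Pfaffian exactly in these cases:
\begin{enumerate}
\item $K=1$ and $\bt L_1^2\in\{1,2,4\}$.
\item $K=2$ and $\bt L_1^2=\bt L_2^2=1$.
\end{enumerate}
\end{cor}

\begin{cor}[Isotropic Interactions]\label{cor:iso}
Let $d\geq2$. A pair factor which depends only on $|x-y|$ is solvable if and only if $d=2$ and it is a constant multiple of $|x-y|^2$.
\end{cor}

The restriction $M\geq3$ is needed. For $M=2$, Theorem \ref{thm:rains} applies to $|y-x|^3=(y-x)\cdot(y-x)|y-x|$, which is not on the list in Theorem \ref{thm:trans}.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
In case (C), the product $\prod_{i<j}f(x_i,x_j)$ is, up to one-body factors, the Vandermonde determinant of the $2M$ charges divided by $\prod_i(b_{x_i}-a_{x_i})$. This is $\det[A_{x_1}\cdots A_{x_M}]$, where the $j^{\rm th}$ row of $A_x$ is $\big(a_x^{j-1},(b_x^{j-1}-a_x^{j-1})/(b_x-a_x)\big)$. In case (B) with $k=0$ we have a product of two Vandermonde determinants, which has the same form. One-body factors can be absorbed into a column of $A_x$, so Theorem \ref{thm:rains} applies.

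In the remaining cases, let $\ep_{xy}$ be $\sgn(y-x)$ or $\sn(b_y-b_x,k)$, and let $\phi_j=w\kappa^{M-1}a^{j-1}$. For even $M$, apply \eqref{eq:pf} and Theorem \ref{thm:rains}. For odd $M$, add to Lebesgue measure an atom at a point $x_*\in U$ outside the support of $w$. Divide each $\phi_j(x)$ by $\ep_{xx_*}$ on that support, and let $\phi_{M+1}$ be the indicator of $x_*$. The resulting Pfaffian process consists of our ensemble and one fixed particle at $x_*$.
\end{proof}

Until the end of \autoref{sec:proof}, we assume that $f$ is solvable.

\section{Reduction to three particles}
\label{sec:three}

\begin{lem}\label{lem:sample}
There is a sequence $X=(x_n)$ converging to a point $x_\infty\in\Om$, with $(x_m,x_n)\in\Om^{(2)}$ for $m<n\leq\infty$, such that:
\begin{enumerate}
\item A nonzero analytic germ at $x_\infty$ vanishes at only finitely many $x_n$.
\item There is a kernel on $X$ with $\Pf\K_S\neq0$ for $|S|\leq3$, with $\Pf\K_S=0$ for $|S|\geq4$, and with $\Pf\K_{\{x,y,z\}}=f_{xy}f_{xz}f_{yz}$.
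\end{enumerate}
\end{lem}

\begin{proof}
Let $x_\infty=0$ be the center of a ball on which $w>0$. For large $n$, choose the $x_n$ independently and uniformly from the boxes $\prod_{j=1}^d[-2e^{-n^j},-e^{-n^j}]$. A nonzero germ can be written as $t_d^\alpha\big(F(t_1,\ldots,t_{d-1})+O(t_d)\big)$ with $F\neq0$. By induction on $d$, its modulus is at least $e^{-Cn^d}$ on the $n^{\rm th}$ box for large $n$. This proves the first claim.

Almost surely, the Pfaffian formula for the correlation functions holds on every finite subset of $X$. Its values are positive on sets of at most $M$ points, and zero on larger sets. Take the Schur complement at the first $M-3$ points and discard those points. A change of frame then removes the one-body factors.
\end{proof}

Both properties survive thinning. The next proposition is a partial converse to Theorem \ref{thm:rains}.

\begin{prop}\label{prop:dich}
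After thinning, one of the following holds for all $x<y<z$ in $X$:
\begin{align}
f_{xy}f_{xz}f_{yz}&=\det[A_x\ A_y\ A_z],&&A_x\in\C^{6\times2},\label{eq:D1}\\
f_{xy}f_{xz}f_{yz}&=\det[\phi_x\ \phi_y\ \phi_z]\,(\ep_{xy}-\ep_{xz}+\ep_{yz}),&&\phi_x\in\C^3,\ \ep_{xy}\in\C.\label{eq:D2}
\end{align}
\end{prop}

\begin{proof}
Remove three points $O=\{o_1,o_2,o_3\}$ from $X$. Put $E=\K^O$, and split $T(x)=\K(x,O)\K_O^{-1}$ into $2\times2$ blocks $T_1(x),T_2(x),T_3(x)$. Direct substitution gives
\begin{equation}\label{eq:split}
\K(x,y)=E(x,y)+T(x)\K_OT(y)^T,\qquad\K^{O\setminus o_i}(x,y)=E(x,y)+c_iT_i(x)JT_i(y)^T,
\end{equation}
where $c_i=\Pf\K_O/\Pf\K_{O\setminus o_i}\neq0$. We have $\Pf E_S=0$ for every nonempty $S$, so $E(x,x)=0$. Since $\Pf\K^{O\setminus o_i}_{\{x\}}\neq0$, each $T_i(x)$ is invertible. Moreover,
\begin{equation}\label{eq:pencil}
\Pf\big(E+tT_iJT_i^T\big)_S=0\qquad\text{for all }t\in\C\text{ and }|S|\geq2.
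\end{equation}
Indeed, the left side is affine in $t$ because the perturbation has rank two, and it vanishes at $t=0$ and $t=c_i$.

Fix $i$ and set $N_{xy}=T_i(x)^{-1}E(x,y)T_i(y)^{-T}$. On two points, \eqref{eq:pencil} says $\det(N_{xy}+tJ)=t^2$. Thus $N_{xy}$ is symmetric and singular, and for $x<y$ we can write $N_{xy}=p_{xy}p_{xy}^T$ with $p_{xy}=p^i_{xy}\in\C^2$. On three points $x<y<z$, the constant and linear terms of \eqref{eq:pencil} give
\begin{equation}\label{eq:tri}
\det[p_{xy}\ p_{xz}]\det[p_{xy}\ p_{yz}]\det[p_{xz}\ p_{yz}]=0,\qquad\det(N_{xy}-N_{xz}+N_{yz})=0.
\end{equation}
To see the second equation, subtract the first block row and column from the other two, which leaves $tJ$ only in the first diagonal block.

Thin so that $E$ is zero on all pairs or on none. In the first case, \eqref{eq:split} gives \eqref{eq:D1}. In the second, at least two of $p_{xy},p_{xz},p_{yz}$ are parallel. Which of them are parallel does not depend on $i$, because $T_i(x)p^i_{xy}$ and $T_i(y)p^i_{xy}$ span the column spaces of $E(x,y)$ and $E(y,x)$. Thin so that the pattern is the same for all triples. We claim that all three vectors are parallel.

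If $p_{xy}\parallel p_{yz}$ always, then on four points $p_{12}\parallel p_{23}\parallel p_{34}\parallel p_{13}$, and the claim holds. Suppose instead that only $p_{xy}$ and $p_{xz}$ are parallel. The second equation in \eqref{eq:tri} then forces $N_{xy}=N_{xz}$. Take five points $1<\cdots<5$ and let $S=\{3,4,5\}$. For each $i$ there is a basis $q^i_1,q^i_2$ of $\C^2$ with
\[
E(j,x)=\big(T_i(j)q^i_j\big)\big(T_i(x)q^i_j\big)^T,\qquad j=1,2,\quad x\in S.
\]
So $T_i(x)q^i_j$ is a multiple of $T_1(x)q^1_j$, with a factor independent of $x$. Hence $T_i(x)=T_1(x)C_i$ on $S$ for constant matrices $C_i$. By \eqref{eq:split}, $\K_S=(E+tT_1JT_1^T)_S$ for some $t$, and \eqref{eq:pencil} contradicts $\Pf\K_S\neq0$. If only $p_{xz}$ and $p_{yz}$ are parallel, the same argument applies with $j=4,5$ and $S=\{1,2,3\}$. This proves the claim.

It follows that all $p^i_{xy}$ are parallel to one vector $p^i$. By a unimodular change of frame, we may assume that each $T_i(x)p^i$ lies on the second coordinate axis. Then $E(x,y)$ has only a $(2,2)$ entry, and the first row of $T(x)$ lies in the three-dimensional space $(p^1)^\perp\oplus(p^2)^\perp\oplus(p^3)^\perp$. Let $\phi_x$ be its coordinate vector in a fixed basis of this space. By \eqref{eq:split},
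\[
\Pf\K_{\{x,y,z\}}=\pm\det[\phi_x\ \phi_y\ \phi_z]\,\Pf\begin{bmatrix}D&\Psi\\-\Psi^T&e\end{bmatrix},
\]
where $D$ is a constant antisymmetric $3\times3$ matrix, $\Psi=[\psi_x\ \psi_y\ \psi_z]$ for some $\psi:X\to\C^3$, and $e_{xy}=\K(x,y)_{22}$. The last Pfaffian is
\[
\pm\det\Psi+e_{xy}\ell(\psi_z)-e_{xz}\ell(\psi_y)+e_{yz}\ell(\psi_x),
\]
with a linear form $\ell$ determined by $D$. Expand $\det\Psi$ along a row, choosing coordinates so that this row is given by $\ell$ if $\ell\neq0$. The whole expression becomes $\tilde e_{xy}u_z-\tilde e_{xz}u_y+\tilde e_{yz}u_x$ for some $\tilde e$ and $u$. It is nonzero, so $u$ has at most two zeros, which we discard. Absorbing $u$ into $\phi$ gives \eqref{eq:D2}.
\end{proof}

\section{Block Vandermonde determinants}
\label{sec:block}

In this section we solve \eqref{eq:D1}.

\begin{prop}\label{prop:block}
If \eqref{eq:D1} holds, then after thinning there are $a,b:X\to\C$ such that
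\[
f\simeq(a_y-a_x)(b_y-b_x)\qquad\text{or}\qquad f\simeq(a_y-a_x)(a_y-b_x)(b_y-a_x)(b_y-b_x).
\]
\end{prop}

\subsection{A six-point identity}

For $2\times2$ matrices, define
\[
\cV(Y_1,Y_2,Y_3)=\det\begin{bmatrix}I&I&I\\Y_1&Y_2&Y_3\\Y_1^2&Y_2^2&Y_3^2\end{bmatrix}.
\]
We need to know when the Vandermonde formula
\begin{equation}\label{eq:vdm}
\cV(Y_1,Y_2,Y_3)=\prod_{s<t}\det(Y_t-Y_s)
\end{equation}
holds. It holds when $Y_1=0$, by factoring $Y_2$ and $Y_3$ out of their columns. Both sides are unchanged by adding the same scalar to each $Y_s$, so it holds whenever one $Y_s$ is scalar. For non-scalar $Y$, define the two-dimensional space
\[
\cN(Y)=\{(m,Ym):m\in\C^{2\times2},\ \tr m=\tr Ym=0\}\subset\mathfrak{sl}_2\oplus\mathfrak{sl}_2.
\]

\begin{lem}\label{lem:six}
If non-scalar $Y_1,Y_2,Y_3$ satisfy \eqref{eq:vdm}, then $\cN(Y_1)+\cN(Y_2)+\cN(Y_3)$ has dimension at most five.
\end{lem}

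\begin{proof}
Take six points $(\ld_i,\mu_i)\in\C^2$, grouped into the pairs $\{2s-1,2s\}$. Put
\[
\cA(\ld,\mu)=\det[1,\mu_i,\ld_i,\ld_i\mu_i,\ld_i^2,\ld_i^2\mu_i]_{i=1}^6,\qquad\delta(\ld)=\prod_{s=1}^3(\ld_{2s}-\ld_{2s-1}).
\]
Let $\mathcal P$ be the product of the three $4\times4$ determinants $\det[1,\mu_i,\ld_i,\ld_i\mu_i]$ formed from two of the pairs. We claim that
\begin{equation}\label{eq:six}
\cA(\ld,\mu)\,\delta(\mu)-\mathcal P=\cA(\mu,\ld)\,\delta(\ld).
\end{equation}
If $Y_s$ has eigenvectors $(1,\mu_i)^T$ and eigenvalues $\ld_i$ for $i=2s-1,2s$, the left side is $\delta(\mu)^2$ times the difference of the two sides of \eqref{eq:vdm}. It therefore vanishes when $\delta(\ld)=0$. It also vanishes when all $\ld_i=\mu_i^2$, by the ordinary Vandermonde formula. It has degree at most two in each variable, and is covariant under M\"obius transformations of $\ld$ and of $\mu$. So it vanishes whenever the six points lie on a graph $\ld=q(\mu)$, with $q$ rational of degree two.

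Fix five of the points in general position. As an equation for the remaining point, $\cA(\mu,\ld)=0$ describes such a graph through the other five, and it is irreducible of bidegree $(1,2)$. Comparing degrees, the ratio of the two sides of \eqref{eq:six} does not depend on the remaining point. Hence the ratio is constant, and putting $\mu_i=\ld_i^2$ shows that it equals $1$.

Now choose a basis in which the upper right entry $e_s$ of each $Y_s$ is nonzero. Then $\ld_i=(Y_s)_{11}+e_s\mu_i$, so for diagonalizable $Y_s$,
\[
\cV(Y_1,Y_2,Y_3)-\prod_{s<t}\det(Y_t-Y_s)=e_1e_2e_3\,\frac{\cA(\mu,\ld)}{\delta(\mu)}.
\]
The matrix $m(\mu)=\left[\begin{smallmatrix}-\mu&1\\-\mu^2&\mu\end{smallmatrix}\right]$ has coordinates $(1,\mu,\mu^2)$ in a basis of $\mathfrak{sl}_2$, and the two vectors $(m(\mu_i),\ld_im(\mu_i))$ span $\cN(Y_s)$. Replace the second of them by their divided difference in $\mu$. Then $\cA(\mu,\ld)/\delta(\mu)$ is, up to sign, the determinant of these bases of the three spaces. When $\mu_{2s-1}$ and $\mu_{2s}$ merge, the divided difference becomes a derivative and we still have a basis. By continuity, the lemma holds for non-diagonalizable $Y_s$ as well.
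\end{proof}

\subsection{Reduction to the Vandermonde formula}
\label{ssec:steiner}

Assume \eqref{eq:D1}. Regard $f$ as a symmetric matrix on $X$ with zero diagonal, and write $A_x$ also for its column space in $V=\C^6$. For $o\in X$, the wedge product gives $\bigwedge^2(V/A_o)$ a nondegenerate symmetric form. By \eqref{eq:D1}, the bivectors $\bigwedge^2A_x/f_{ox}$, $x\neq o$, have Gram matrix $f$. We may therefore thin so that $f$ has the same rank $r\leq6$ on every infinite subset of $X$. Let $Q$ be the nondegenerate quadratic space of dimension $r$ spanned by null vectors $\ell_x$ with Gram matrix $f$. Every infinite family of the $\ell_x$ spans $Q$.

If $r\leq4$, embed $Q$ in $\C^2\otimes\C^2$ with the determinant form. Null vectors there are pure tensors, so in generic coordinates $f\simeq(a_y-a_x)(b_y-b_x)$. From now on, assume $r\geq5$.

In a nondegenerate six-dimensional space, any subspace on which the form has rank at least five is nondegenerate. Thus $\ell_x\mapsto\bigwedge^2A_x/f_{ox}$ defines an isometric embedding $Q\to\bigwedge^2(V/A_o)$. By Witt's theorem, any two of these embeddings differ by an isometry. The map $SL_4\to SO_6$ is onto, and $SO_6$ has index two in $O_6$. So among any three points there are two, $o$ and $o'$, for which the isometry is induced by a linear isomorphism $V/A_o\cong V/A_{o'}$. Call this common quotient $W$. We obtain planes $\ell_x\subset W$ for all $x\in X$, whose Pl\"ucker pairing is $f$, and surjections $\pi,\pi':V\to W$ with kernels $A_o,A_{o'}$. Each surjection maps every $A_x$ other than its kernel onto $\ell_x$.

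Write $W=\ell_o\oplus\ell_{o'}=\C^2\oplus\C^2$, and correspondingly $\pi'=(u_0,u_1)$ and $\pi=(\tilde u_1,u_2)$. Both $u_1$ and $\tilde u_1$ have kernel $A_o+A_{o'}$. After changing the basis of $\ell_{o'}$, we may assume $\tilde u_1=u_1$. Then $(u_0,u_1,u_2)$ are coordinates on $V$. For $x\neq o'$, the plane $\ell_x$ is the graph of a matrix $Y_x$, with $Y_o=0$, and
\[
A_x=\{(u,Y_xu,Y_x^2u):u\in\C^2\},\qquad A_{o'}=\{(0,0,u):u\in\C^2\}.
\]
Hence there are nonzero numbers $\kappa_x,\gamma_x$ such that, for $x,y,z\neq o'$,
\begin{align*}
f_{xy}&=\kappa_x\kappa_y\det(Y_y-Y_x),&\det[A_x\ A_y\ A_z]&=\gamma_x\gamma_y\gamma_z\,\cV(Y_x,Y_y,Y_z),\\
f_{xo'}&=\kappa_x\kappa_{o'},&\det[A_x\ A_y\ A_{o'}]&=\gamma_x\gamma_y\gamma_{o'}\det(Y_y-Y_x).
\end{align*}
Applying \eqref{eq:D1} to triples containing $o'$ shows that $\gamma_x/\kappa_x^2$ is constant for $x\neq o'$. So every triple of the $Y_x$ satisfies \eqref{eq:vdm} up to a common constant. Triples containing $Y_o=0$ show that the constant is $1$.

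\subsection{Proof of Proposition \ref{prop:block}}

Only finitely many $Y_x$ are scalar, since otherwise $r\leq3$. Discard these, along with $o'$, and put $\cN_x=\cN(Y_x)$. Since $Y_y-Y_x$ is invertible, $\cN_x\cap\cN_y=0$ for $x\neq y$. We claim that infinitely many $\cN_x$ lie in one hyperplane.

Suppose not. By Lemma \ref{lem:six}, we can find three of them, $\cN_1,\cN_2,\cN_3$, whose sum is a hyperplane $H$. Up to scale, there is one nontrivial relation $v_1+v_2+v_3=0$ with $v_i\in\cN_i$. The three spaces $\cN_i+\cN_j$ therefore intersect in the span of $v_1$ and $v_2$. Any $\cN_x\not\subset H$ meets $H$ in a one-dimensional space, and meets each $\cN_i+\cN_j$ nontrivially by Lemma \ref{lem:six}. So it contains a nonzero vector
\[
(m_x,Y_xm_x)=\sigma_xv_1+\tau_xv_2,
\]
and these vectors are pairwise non-proportional. If infinitely many $m_x$ are invertible, then
\[
\det m_x\det m_y\det(Y_y-Y_x)=\det\begin{bmatrix}m_x&m_y\\Y_xm_x&Y_ym_y\end{bmatrix}=c\,(\sigma_x\tau_y-\sigma_y\tau_x)^2
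\]
gives $r\leq3$. Otherwise $\det m$ vanishes on the whole span of $v_1$ and $v_2$. A linear space of singular matrices in $\mathfrak{sl}_2$ has dimension at most one, so the $m_x$ are multiples of one nilpotent $m$. Now $\tr Y_xm=0$ says that each $Y_x$ preserves the image of $m$. These $Y_x$ are simultaneously triangular, which gives $r\leq4$. Both cases are impossible, and the claim follows.

After thinning, there are traceless $B_1,B_2$, not both zero, with $\tr((B_1+B_2Y_x)m)=0$ whenever $\tr m=\tr Y_xm=0$. In other words, there are scalars $s_x,t_x$ with
\begin{equation}\label{eq:lin}
(B_2-t_x)Y_x=-(B_1-s_x).
\end{equation}
Distinct points have distinct pairs $(s_x,t_x)$. Otherwise the invertibility of $Y_y-Y_x$ would make $B_1$ and $B_2$ scalar, and so zero. If $B_2-t_x$ is singular, then $t_x$ is an eigenvalue of $B_2$ and $s_x$ is an eigenvalue of $B_1$. This happens for at most four points, which we discard. From \eqref{eq:lin},
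\[
(B_2-t_x)(B_2-t_y)(Y_y-Y_x)=(t_x-t_y)B_1+(s_y-s_x)B_2+(s_xt_y-s_yt_x).
\]
Taking determinants gives $f\simeq C(h_x\times h_y)$, where $h_x=(s_x,t_x,1)$ and $C(\xi)=\det(\xi_1B_1+\xi_2B_2+\xi_3)$.

If the quadratic form $C$ were degenerate, it would be a product of linear forms, giving $r\leq4$. So after a linear change of the vectors $h_x$, we may assume $C(\xi)=\xi_2^2-\xi_1\xi_3$. Then $C(h_x\times h_y)$ is the resultant of the binary quadratics with coefficient vectors $h_x$ and $h_y$. Let $a_x,b_x$ be the roots of the first, in a generic projective coordinate. This gives the second form in Proposition \ref{prop:block}.\qed

\section{Elliptic Bures ensembles}
\label{sec:bures}

In this section we solve \eqref{eq:D2}. For functions on $Z^n$, a subscript $i$ indicates evaluation at the variable $z_i$.

\begin{prop}\label{prop:bures}
If \eqref{eq:D2} holds, then after thinning there is a generic $\zeta:X\to Z$ such that $f$ is given on increasing pairs by
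\[
\kappa_1\kappa_2\,(a_2-a_1)\,g_{12},
\]
with $\kappa,a$ rational on $Z$ and $g$ rational on $Z^2$. Either $g$ is constant, or $g$ is antisymmetric and has the following form. For $z$ in a dense Zariski open subset of $Z$, we have $g_{12}=G(b_2-b_1)$ near $(z,z)$, where $b$ is holomorphic and $G(u)$ is $u$ or $\sn(\eta u,k)/\eta$.
\end{prop}

\subsection{The determinant is a Vandermonde determinant}

Write $[xyz]=\det[\phi_x\ \phi_y\ \phi_z]$ and $\Pi_{xyz}=f_{xy}f_{xz}f_{yz}/[xyz]$. By \eqref{eq:D2}, for $s<t<x<y$,
\begin{equation}\label{eq:cocycle}
f_{xy}\left(\frac{f_{tx}f_{ty}}{[txy]}-\frac{f_{sx}f_{sy}}{[sxy]}\right)=\Pi_{txy}-\Pi_{sxy}=\Pi_{stx}-\Pi_{sty}.
\end{equation}
Thin so that the right side is always zero or never zero, and let $s,t$ be the first two points. If it is never zero, \eqref{eq:cocycle} expresses $f_{xy}$ rationally through the values of $\phi,f_{s\cdot},f_{t\cdot}$ at $x$ and $y$. If it is always zero, then $\Pi_{sxy}=\pi_x$ is independent of $y$, and $f_{xy}=\pi_x[sxy]/(f_{sx}f_{sy})$.

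In either case, let $\zeta$ list these finitely many functions of one point, and thin so that $\zeta:X\to Z$ is generic. By \eqref{eq:cocycle}, we may take $\ep_{xy}=\Pi_{sxy}$ in \eqref{eq:D2}. Then $f$ and $\ep$ are given by rational functions on $Z^2$, and \eqref{eq:D2} holds on $Z^3$.

Suppose $\phi(z_1),\phi(z_2),\phi(z_3)$ represent three distinct collinear points of $\PP^2$. Let $H\subset Z^3$ be an irreducible component of the zero set of the determinant which contains $(z_1,z_2,z_3)$. It has codimension one. If its projection to, say, the first two factors were not dense, it would be a product $H'\times Z$. Then $[z_1z_2z]$ would vanish for all $z$, although $\phi(Z)$ spans $\C^3$. So all three projections of $H$ to $Z^2$ are dense. At a general point of $H$, the three values of $f$ are finite and nonzero, and the three values of $\ep$ are finite. This contradicts \eqref{eq:D2}.

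The image of $Z$ in $\PP^2$ is thus an irreducible constructible set which spans the plane and has no three collinear points. Intersecting with a general line shows that its closure is a conic. In suitable coordinates, $\phi=\nu\cdot(1,a,a^2)$ with $\nu$ and $a$ rational on $Z$. Append $\kappa=\sqrt\nu$ to $\zeta$ and thin again. Then $g_{12}=f_{12}/(\kappa_1\kappa_2(a_2-a_1))$ satisfies
\begin{equation}\label{eq:g}
g_{12}g_{13}g_{23}=\ep_{12}-\ep_{13}+\ep_{23}\qquad\text{on }Z^3.
\end{equation}

\subsection{Proof of Proposition \ref{prop:bures}}
\label{ssec:sn}

Eliminating $\ep$ from \eqref{eq:g} gives
\begin{equation}\label{eq:four}
g_{34}(g_{23}g_{24}-g_{13}g_{14})=g_{12}(g_{13}g_{23}-g_{14}g_{24}).
\end{equation}
If both sides vanish identically, then $g_{13}g_{23}$ is independent of $z_3$, and $g_{13}g_{14}$ is independent of $z_1$. Setting $z_2=z_1$ in the first and $z_4=z_3$ in the second shows that $g$ is constant.

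Otherwise, freeze the first two variables in \eqref{eq:four} at general points $s,t\in Z$, and put $p=g(s,\cdot)$, $q=g(t,\cdot)$ and $m=pq$. We find
\[
g_{12}=c\,\frac{m_2-m_1}{p_1p_2-q_1q_2},
\]
where $c\neq0$, $m$ is not constant, and $p\neq\pm q$. In particular, $g$ is antisymmetric. By \eqref{eq:four}, we may use the antisymmetric function $\ep_{12}=p_1p_2g_{12}$ in \eqref{eq:g}.

Work near a smooth point of $Z$ at which $p$ and $q$ are regular, $p^2\neq q^2$, and $dm\neq0$. There $g$ vanishes on the diagonal, and its differential in the second variable along the diagonal is $\vartheta=c\,dm/(p^2-q^2)$. Differentiate \eqref{eq:g} in $z_2$, set $z_2=z_1$, and then differentiate in $z_3$. After renaming variables, this gives the first equality in
\begin{equation}\label{eq:dd}
\vartheta_1\otimes d_2(g^2)=d_1d_2\ep=-d_1(g^2)\otimes\vartheta_2.
\end{equation}
The second follows from the first by the antisymmetry of $\ep$. Hence $g$ depends locally only on $m_1$ and $m_2$, and $\vartheta=db$ for an invertible local function $b$ of $m$. Now \eqref{eq:dd} reads $(\partial_{b_1}+\partial_{b_2})g^2=0$. So $g_{12}=G(b_2-b_1)$, with $G(u)=u+\gamma u^3+\cdots$ odd.

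Differentiating \eqref{eq:g} in $z_1$ and $z_3$, and using \eqref{eq:dd}, we obtain
\[
\partial_u\partial_v\big[G(u)G(v)G(u+v)\big]=(G^2)'(u+v).
\]
Comparing coefficients of $v^2$ and integrating once in $u$ gives $GG''-2G'^2+6\gamma G^2+2=0$. This says that $(G'^2-1-6\gamma G^2)/G^4$ has derivative zero, so
\[
G'^2=1+6\gamma G^2+\gamma'G^4
\]
for a constant $\gamma'$. If $\gamma=\gamma'=0$, then $G(u)=u$. Otherwise the right side factors as $(1-\eta^2G^2)(1-k^2\eta^2G^2)$ with $\eta\neq0$, and $G(u)=\sn(\eta u,k)/\eta$.\qed

\section{From sequences to open sets}
\label{sec:proof}

The functions found so far come from a kernel with no regularity. To replace them by analytic functions, we first express $f$ through finitely many of its own sections.

\begin{lem}\label{lem:field}
Let $Z$ be an irreducible affine variety, let $\Sigma\subset Z$ be Zariski dense, and let $\hat f$ be a symmetric or antisymmetric rational function on $Z^2$. There are $s_1,\ldots,s_n\in\Sigma$ and polynomials $Q_1,Q_2$ such that, with $r=(\hat f(s_1,\cdot),\ldots,\hat f(s_n,\cdot))$,
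\[
\hat f(z_1,z_2)=\frac{Q_1(r(z_1),r(z_2))}{Q_2(r(z_1),r(z_2))}.
\]
\end{lem}

\begin{proof}
Let $\mathbb F\subset\C(Z)$ be generated over $\C$ by those $\hat f(s,\cdot)$, $s\in\Sigma$, which are defined. Finitely many of them suffice, since $\C(Z)$ is finitely generated. Write
\[
\sum_ie_i(z_1)u_i(z_2)=\hat f(z_1,z_2)\sum_ie_i(z_1)v_i(z_2),
\]
with $e_i,u_i,v_i\in\C(Z)$, the $e_i$ linearly independent over $\C$, and some $v_i\neq0$. Setting $z_1=s$, for those $s\in\Sigma$ at which this is defined, gives homogeneous linear equations for $(u_i,v_i)$ with coefficients in $\mathbb F$. They therefore have a nonzero solution in $\mathbb F$. By density this solution satisfies the displayed identity, and by independence of the $e_i$ it has some $v_i\neq0$.

So we can take $u_i,v_i\in\mathbb F$ without changing the $e_i$. Exchanging the variables gives a representation with $e_i\in\mathbb F$. Repeating the argument puts all the functions in $\mathbb F$.
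\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Propositions \ref{prop:dich}, \ref{prop:block} and \ref{prop:bures}, there is a generic $\zeta:X\to Z$ with $f(x_l,x_m)=\hat f(\zeta(x_l),\zeta(x_m))$ for $l<m$. Here $\hat f$ is one of the symmetric or antisymmetric rational functions found there, and is regular at these points. (For Proposition \ref{prop:block}, take $\zeta=(\kappa,a,b)$.)

Apply Lemma \ref{lem:field} with $\Sigma=\zeta(X)$. We may take $s_i=\zeta(x_i)$. The map $F(x)=(f(x_1,x),\ldots,f(x_n,x))$ is analytic on a small ball $U$ around $x_\infty$, and $F(x_m)=r(\zeta(x_m))$ for $m>n$. The identity
\begin{equation}\label{eq:ext}
f(x,y)\,Q_2(F(x),F(y))=Q_1(F(x),F(y))
\end{equation}
holds at $(x_l,x_m)$ for large $l<m$. By the first part of Lemma \ref{lem:sample}, applied in $y$ and then in $x$, it holds on all of $U^{(2)}$.

By the same lemma and the genericity of $\zeta$, the components of $F$ and of $r$ satisfy the same polynomial relations. So $r_i\mapsto F_i$ embeds the field $\C(r)$ in the field of quotients of analytic functions on $U$. After passing to a smaller ball, which need not contain $x_\infty$, this embedding extends to $\C(Z)$. Indeed, send a transcendence basis to analytic functions which are algebraically independent over $\C(F)$, such as suitable exponentials. Then send a primitive element of the remaining finite extension to an analytic root of the image of its minimal polynomial.

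We obtain an analytic map $\tilde\zeta:U\to Z$ with Zariski dense image and $r\circ\tilde\zeta=F$. By \eqref{eq:ext}, $f(x,y)=\hat f(\tilde\zeta(x),\tilde\zeta(y))$ on $U^{(2)}$. Since the image is dense, we can shrink $U$ so that $\kappa,a,b$ pull back to analytic functions and, where it is relevant, the local description of $g$ in Proposition \ref{prop:bures} applies. This gives (B) or (C), unless $g$ is constant. In that case $f\simeq a_y-a_x$ on $U^{(2)}$. Since $f$ is symmetric, this forces $d=1$, and we have (O).\qed

\section{Invariant interactions}
\label{sec:inv}

\subsection{Proof of Theorem \ref{thm:trans}}

We have $s_\om(y-x)\simeq a_y-a_x$ with $a_x=e^{2\om x}$, or with $a_x=x$ if $\om=0$. Also $s_\om(u)^2-s_\om(h)^2=s_\om(u+h)s_\om(u-h)$. So each function on the list has one of the forms (O), (B), (C), the last with $b_x=a_{x+h}$.

Conversely, suppose $\ph(y-x)$ has one of these forms on an interval $U$, which we may center at $0$. Then $\ph$ extends holomorphically to a disc $|u|<\rho$. It is odd in case (O) and even otherwise, and $\ph(0)=0$. Let $\cF$ be the span of the functions $y\mapsto\ph(y-x)$, $x\in U$. If $\cF$ has finite dimension, it is the solution space of a differential equation with constant coefficients, and it is invariant under reflection.

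\medskip\noindent\emph{Small dimension.} In case (O), $\dim\cF=2$, so $\ph''=\om^2\ph$ and $\ph$ is a multiple of $s_\om$. If $\ph$ is even and $\dim\cF\leq4$, then $(\partial^2-(\om+\eta)^2)(\partial^2-(\om-\eta)^2)\ph=0$ for some $\om,\eta$. The even solutions which vanish at $0$ are the multiples of $s_\om s_\eta$. This covers (B) with $k=0$, and (C) with $\dim\cF\leq4$.

\medskip\noindent\emph{Case (C) with $\dim\cF\geq5$.} Put $p_y(t)=\kappa_y^{1/2}(t-a_y)(t-b_y)=\sum_{i=0}^2h_i(y)t^i$, and let $H$ be the span of the $h_i$. Then
\[
\ph(y-x)=\kappa_x\,p_y(a_x)\,p_y(b_x)=\operatorname{Res}(p_x,p_y).
\]
The resultant is a nondegenerate bilinear form in the six products $h_ih_j$ at $x$ and at $y$. If these products are independent, they therefore span $\cF$. If they are dependent, they span $\cF$ because $\dim\cF\geq5$. In particular $\dim H=3$. The elements of $\cF$ are entire and have no common zero, so $[h_ih_j]$ is an entire symmetric matrix of rank one at every point. Hence the $h_i$ are entire, and of exponential type.

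The function $\Theta_x(u)=p_{x+u}(a_x)$ divides $\ph(u)$ and depends continuously on $x\in U$. By Hurwitz's theorem, its zeros and their multiplicities do not depend on $x$. By Hadamard's theorem, $\Theta_x(u)=c_xe^{\gamma_xu}\Theta_0(u)$. Since $\Theta_x^2\in\cF$, and $\cF$ involves only finitely many exponents, continuity forces $\gamma_x=0$.

Thus the translates $\Theta_0(y-x)$ are proportional to the functions $y\mapsto p_y(a_x)$. As $a$ is not constant, they span $H$ and trace an arc of a smooth conic in $\PP(H)$. Translations preserve $H$ and this conic, so differentiation acts on $H$ with eigenvalues $\ld,\ld\pm2\om$. Then $\cF$ has dimension five and exponents $2\ld+2j\om$, $|j|\leq2$. Reflection invariance gives $\ld=0$. The even elements of $\cF$ which vanish at $0$ are the combinations of $s_\om^2$ and $s_\om^4$, as required.

\medskip\noindent\emph{Case (B) with $k\neq0$.} We may assume $b_0=0$ and $U\subset(-\rho/4,\rho/4)$. If $k^2=1$, let $P=e^{2b}$. Otherwise, let $P$ be the class of $b$ in the torus $\C/\sn^{-1}(0)$. We first extend $\ph$, $a$ and $P$ to $\C$.

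Let $Z$ be the Zariski closure of the image of $\zeta=(\kappa,a,\sn b,\sn'b)$. By the addition theorem for $\sn$, $f$ comes from a symmetric rational function $\hat f$ on $Z^2$. Lemma \ref{lem:field} expresses $\ph(y-x)$ rationally through finitely many $\ph(x-s_i)$ and $\ph(y-s_i)$, with $s_i\in U$. If $\ph$ is meromorphic for $|u|<\rho'$, where $\rho'\geq\rho$, this formula continues it to $|u|<2\rho'-\rho/2$. So $\ph$ is meromorphic on $\C$.

Next, suppose two points $z,z^*$ of a sufficiently small dense Zariski open subset of $Z$ satisfy $r(z)=r(z^*)$. Then $\hat f(\cdot,z^*)=\hat f(\cdot,z)$, which vanishes to second order at $z$. Since $da$ and $db$ are nonzero at $z$, each of the last two factors in (B) vanishes there to order at most one. So both vanish, which means $a(z)=a(z^*)$ and $P(z)=P(z^*)$. Hence $a$ and $P$ factor rationally through $r$, and they extend meromorphically to $\C$.

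The square of (B) now holds on $\C^2$, with $\kappa^2$ meromorphic. The zeros and poles of its left side lie on lines $y-x=\text{constant}$, which we call \emph{diagonals}. Every component of $\{P(x)=P(y)\}$ is a zero of the right side, and so is a diagonal. Therefore $P$ is injective on $\C/\Lambda$, where $\Lambda$ is its group of periods.

If $k^2\neq1$, then $b$ is entire, and $P$ maps onto the torus by Picard's theorem. So $\C/\Lambda$ is compact, $b'$ is constant, and $b$ is linear.

If $k^2=1$, then $P$ is a M\"obius function of $x$ or of some $e^{\om x}$, and $\sn(b_y-b_x,k)=(P_y-P_x)/(P_y+P_x)$. If $\Gamma=\{P_y=-P_x\}$ contains a diagonal, then a translation acts by $P\mapsto-P$. This forces $P=ce^{\pm\om x}$, and again $b$ is linear.

Suppose that $\Gamma$ contains no diagonal. The pole along $\Gamma$ must then cancel, so $a_x=a_y$ on $\Gamma$, and $a$ is a function of $P^2$. A component of $\{a_x=a_y\}$ not contained in $\{P_x^2=P_y^2\}$ would be a diagonal $y=x+\ld$. Translating a component of $\Gamma$ by $(0,\ld)$ would give another such component which is not a diagonal. This is impossible, so $a$ is an injective function of $P^2$. As $P$ omits at most two values, this function is M\"obius. Then $f\simeq(P_y-P_x)^2$ and $\dim\cF=3$, a case already treated.

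Finally, if $b_x=\eta x$, then $\ph(y-x)/\sn(\eta(y-x),k)\simeq a_y-a_x$. As in case (O), this quotient is a multiple of $s_\om(y-x)$.\qed

\subsection{Linear and circular constellations}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The listed cases are the classical ensembles and Shum's ensembles. The proof of sufficiency in \autoref{sec:results} applies to them on all of $\Om$, with $x_*$ an extra point to the right of $\Om$. The moment hypothesis supplies the integrability.

Conversely, suppose $\ph$ is on the list in Theorem \ref{thm:trans}. Then $\ph$ is meromorphic, and its zero at the origin has order $1$, $2$ or $4$. If this order is $1$ or $4$, then $\ph$ is a multiple of a power of $s_\om$, and all its zeros have the same order.

For a constellation, the order at the origin is $\bt\sum_jL_j^2$. This settles $K=1$. If $K\geq2$, there is another zero at $u=i(y_K-y_1)$, or at $u=i\log(y_K/y_1)$ in the circular case, of order
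\[
\bt L_1L_K\leq\frac\bt2\sum_jL_j^2.
\]
So the two orders must be $2$ and $1$. Equality then holds above, which means $K=2$ and $\bt L_1^2=\bt L_2^2=1$.
\end{proof}

\subsection{Higher dimensions}

\begin{proof}[Proof of Corollary \ref{cor:iso}]
In the plane, $|x-y|^2=(y-x)(\bar y-\bar x)$ is solvable. Conversely, let $f$ be solvable and depend only on distance. Then (B) or (C) holds on a ball. Shrink the ball so that $da$ and $db$ do not vanish and, in case (C), $a-b$ vanishes everywhere or nowhere.

The lowest order term of $f(x,x+v)$ in $v$ is a multiple of $da(v)\,db(v)$, or of $da(v)^4$ if (C) holds with $a=b$. It is also a multiple of a power of $|v|^2$. The polynomial $|v|^2$ is irreducible for $d\geq3$, and has two distinct linear factors for $d=2$. So $d=2$, the term is quadratic, and after a reflection $a$ is holomorphic and $b$ is antiholomorphic.

Let $\Psi=\partial_y\partial_{\bar x}\log f$, which is a function of $y-x$. In case (C),
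\[
\Psi=\frac{\partial a(y)\,\bar\partial b(x)}{(a_y-b_x)^2}\neq0.
\]
This is holomorphic in $y$ and antiholomorphic in $x$, so as a function of $y-x$ it is constant. But $\partial_y\partial_{\bar x}\log\Psi=-2\Psi\neq0$, a contradiction. In case (B), $\Psi=0$. Then $\log f$ is a radial harmonic function of $y-x$, and $f$ is a multiple of a power of $|x-y|$. By the previous paragraph, the power is $2$.
\end{proof}

\end{document}
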